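# Hardness of Non-Orthogonal Joint Diagonalization in the Limit, With Application to Border Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—The least-squares (LS) criterion for non-orthogonal joint diagonalization can have infimum zero although no exact diagonalizer exists. We study how hard it is to recognize this situation when the number of target matrices is part of the input. The main result is that it is NP-hard, under randomized reductions, to decide whether given commuting matrices are a limit of simultaneously diagonalizable complex matrices. Equivalently, it is hard to decide whether an $N\times N\times K$ tensor with an identity slice has the minimal border rank $N$. Consequently, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no system of equations with polynomial-size circuits characterizes these limits. Two further reductions are deterministic. For the Hermitian LS criterion, distinguishing infimum zero from infimum at least $N^{-\varepsilon}$ is NP-hard, even if one target is orthogonal and the commutation test is passed. For the symmetrical criterion, with singular targets allowed, deciding whether the infimum is zero is NP-hard.**

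***Index Terms*—Border rank, commuting matrices, computational complexity, joint diagonalization, whitening.**

## I. Introduction

LET $A_1,\dots,A_K\in\mathbb C^{N\times N}$ be given "target matrices." Following Yeredor [1], measure their joint diagonalizability by

$$C_{LS}=\sum_{k=1}^K\|A_k-B\Lambda_kC\|_F^2,\tag{1}$$

where $B,C\in\mathbb C^{N\times N}$ and the $\Lambda_k$ are diagonal. We distinguish three problems.

- In the "Hermitian" problem, $C=B^H$ and the $\Lambda_k$ are real.
- In the "symmetrical" problem, $C=B^T$.
- In the "two-sided" problem, $C$ is unrestricted.

Let $C_*$ be the infimum of (1). We use unit weights, since positive weights do not affect whether $C_*=0$.

A basic question about (1) is which target sets have $C_*=0$. If $A_1$ is invertible, it is necessary that the matrices $A_1^{-1}A_k$ commute. In the Hermitian problem with $A_1\succ0$, whitening shows that this is also sufficient. The approach of [1], however, dispenses with both whitening and definiteness. Exact diagonalizers remain easy to find when they exist [2], but the infimum may now be approached only by degenerating sequences.

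With $A_1=I$, the two-sided question is the classical one of *approximate simultaneous diagonalizability* [3]. Earlier work falls into three groups.

- Commuting pairs are always limits of simultaneously diagonalizable pairs [4], whereas larger commuting families need not be [5]. The components of the commuting variety are known for $N\le7$ [6]. For real congruence, pairs and nonsingular triples are characterized in [7].
- In tensor language, the question is whether the *border rank* is $N$. The border rank is the least $M$ for which the two-sided infimum is zero with $M\times M$ diagonal factors. Describing tensors of minimal border rank is a long-standing problem [8, Problem 15.2]. Necessary conditions, and complete equations in small sizes, appear in [9], [10].
- NP-hardness is known for tensor rank and best rank-one approximation [11], [12], and for border completion rank and minrank varieties [13], [14]. These results do not cover commuting families, for which deciding whether the *rank* is $N$ is easy.

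We prove that the question is intractable. In the following theorems, $\varepsilon\in(0,1)$ is fixed, the data are rational, and $N$ and $K$ are part of the input.

*Theorem 1:* Consider sets in which $A_1=I$ and $A_kA_l=0$ for all $k,l\ge2$. Under randomized polynomial-time reductions, it is NP-hard to distinguish the following cases.

1. The set is a limit of sets that are simultaneously diagonalizable by a real similarity.
2. Its border rank over $\mathbb C$ exceeds $N+N^{1-\varepsilon}$.

*Theorem 2:* Consider sets of $K\le N$ real symmetric matrices of spectral norm at most one, such that $A_1^2=I$ and the $A_1^{-1}A_k$ commute. In the Hermitian problem, it is NP-hard to distinguish $C_*=0$ from $C_*\ge N^{-\varepsilon}$. The same holds if $B$ must be real.

*Theorem 3:* For real symmetric targets, which may all be singular, deciding whether $C_*=0$ is NP-hard in both the symmetrical and the two-sided problem.

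We know of no earlier hardness result for these questions. The construction borrows the idea of locally simulatable witnesses [15] and the flag argument for border rank [9]. The proof of Theorem 2 exploits positivity, in the spirit of the hardness of quantum separability [16].

No positivity is available in Theorem 1. Its main step (Lemma 3) is a dimension inequality that holds whenever the underlying quadratic equations have no solution. A random restriction supplies the stability hypothesis of that inequality.

Section II constructs the data common to all three reductions. Section III proves Theorems 2 and 3. Sections IV and V prove Theorem 1, with two lemmas deferred to the appendices. Consequences are discussed in Section VI.

## II. Moments of an Unknown Solution

A *formula* is a system of equations $s_i+s_j+s_k=1$ in Boolean variables. Deciding its satisfiability is NP-complete [17]. We encode the solutions so that their fourth moments can be computed without knowing any solution.

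Coordinates of $\mathbb C^n$ are numbered $0,\dots,n-1$. A quadratic form is written $g(z)=\sum g_{ab}z_az_b$ with $g_{ab}=g_{ba}$.

*Lemma 1:* There are absolute constants $c_0,C_0>0$ and a polynomial-time algorithm that, given a formula, either correctly declares it unsatisfiable or outputs

- an integer $n=12m+1$;
- a set $\mathcal G$ of at most $2n$ real quadratic forms, each with $\sum|g_{ab}|\le C_0$;
- a fully symmetric rational tensor $F=(F_{abcd})$.

The output has these properties.

**(a)** As an $n^2\times n^2$ matrix, $F$ is positive semidefinite. Moreover, $F_{aabb}=1$, and $Fg=0$ for all $g\in\mathcal G$.

**(b)** If the formula is unsatisfiable, then

$$\max_{g\in\mathcal G}|g(z)|\ge c_0\|z\|_\infty^2\qquad(z\in\mathbb C^n).\tag{2}$$

**(c)** If it is satisfiable, then $F=\mathbb E\,\xi^{\otimes4}$ for a random sign vector $\xi$ with $\xi_0=1$, whose support has the form $\Xi=\Xi_0\times\{\pm1\}^{11m}$.

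*Proof:* Introduce integers $y_i$. Take one polynomial $\pi(y)=y_i(y_i-1)$ for each variable and one polynomial $\pi(y)=y_i+y_j+y_k+2$ for each equation. The formula is satisfiable exactly when all the $\pi(y)$ can be made divisible by three.

Represent each $y_i$, and an additional integer $z_\pi$ for each $\pi$, as the sum of its own block of 102 bits. Let $m$ be the total number of these bits. Append $11m$ *free bits*, which will be used in Appendix A.

Write each bit as $(\xi_0+\xi_a)/2$. Let $\mathcal G$ consist of the forms $\xi_a^2-\xi_0^2$ and the homogenized forms $4(3z_\pi-\pi(y))$. These are integer polynomials with bounded coefficient sums.

To prove (b), suppose $\|z\|_\infty=1$ and $|g(z)|<c_0\le1/2$ for all $g$. Then $|z_0|^2\ge1/2$, and $z/z_0$ is entrywise within $2c_0$ of a sign vector $\xi$. Hence $|g(\xi)|\le2c_0+6C_0c_0$, which is less than one if $c_0$ is small. All the integers $g(\xi)$ therefore vanish, and the formula is satisfiable.

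Now let $\nu$ be the law of a sum of nine independent uniform variables on $\{0,1,2\}$. Its generating function $((1+x+x^2)/3)^9$ has zeros of order nine at the nontrivial cube roots of unity. Thus conditioning $\nu$ on a residue class modulo three does not change its moments of order at most eight.

Given a satisfying assignment $s$, draw the $y_i$ independently from $\nu$, conditioned on $y_i\equiv s_i\pmod3$. Then $z_\pi=\pi(y)/3$ is an integer in $[0,102]$. Fill the blocks independently and uniformly subject to their sums, and draw the free bits independently and uniformly. This defines a random common zero $\xi$ of $\mathcal G$.

In a block with sum $k$, a product of $d$ distinct bits has mean $\binom kd/\binom{102}d$. The conditional mean of $\xi_a\xi_b\xi_c\xi_d$ given $y$ is therefore an explicit polynomial of degree at most eight in at most twelve of the $y_i$. Its expectation does not depend on $s$.

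The algorithm defines $F_{abcd}$ as the expectation of this polynomial under independent *unconditioned* copies of $\nu$. If the formula is satisfiable, this gives (c) and hence (a). The algorithm checks (a) and declares the formula unsatisfiable if the check fails. ∎

By repeating equations, we may assume that $n$ exceeds any fixed constant. Let $V$ be the complex range of $F$, regarded as a space of symmetric $n\times n$ matrices. Then

$$\sum_{a,b}g_{ab}v_{ab}=0\qquad(v\in V,\ g\in\mathcal G).\tag{3}$$

In the satisfiable case, $V$ is spanned by the matrices $\xi\xi^T$ with $\xi\in\Xi$. In the unsatisfiable case, (2) and (3) show that $V$ contains no matrix of rank one.

Whenever a reduction detects unsatisfiability, it outputs a fixed negative instance.

- For Theorem 1, take $I_8$ and the sixteen matrix units of the lower-left $4\times4$ block. They are independent, so their border rank is at least 17.
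- For Theorem 2, take $\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Every Hermitian rank-one matrix makes an angle of at least $45^\circ$ with their span, which gives $C_*\ge1$.
- For Theorem 3, take three independent symmetric $2\times2$ matrices.

## III. "Symmetrical" and "Hermitian" Problems

### A. Proof of Theorem 3

Put $N=K=\dim V$. In the satisfiable case, the free bits give $N\ge\binom{11m}2\ge n$, so we may assume $N\ge n$. Take as targets a rational basis of $V$, padded with zeros to size $N$.

If the formula is satisfiable, $V$ has a basis of $N$ matrices $\xi\xi^T$, and an exact symmetrical fit exists.

Conversely, suppose that a sequence of two-sided fits converges to the targets. Eventually the $N$ fitted matrices are independent. They lie in the span of $N$ rank-one matrices, so their span equals that span and contains a rank-one matrix of unit norm. By compactness, so does $V$. Hence the formula is satisfiable. ∎

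### B. Proof of Theorem 2

Compute a rational factorization $F=R^TR$. This takes polynomial time: use an $LDL^T$ factorization, and write each pivot $a/b=ab/b^2$ as a sum of rational squares using the binary expansion of $ab$. Add zero rows until $R$ has $h\ge\max(2n^4,n^{18/\varepsilon})$ rows. Partition it as $R=[R_0\ \cdots\ R_{n-1}]$, so that $(R_k^TR_l)_{ab}=F_{kalb}$.

Let $q=n^2+1$, and put $R_{k,s}=e_s\otimes R_k$, where $e_1,\dots,e_q$ is the standard basis of $\mathbb R^q$. With $N=qh+2n$, define

$$J=\begin{bmatrix}0&0&I_n\\0&I_{qh}&0\\I_n&0&0\end{bmatrix},\qquad 
A_{k,s}=\begin{bmatrix}0&R_{k,s}^T&0\\R_{k,s}&0&0\\0&0&0\end{bmatrix}.\tag{4}$$

The only nonzero block of $(JA_{k,s})(JA_{l,s'})$ is $\delta_{ss'}R_k^TR_l$. Since $F$ is fully symmetric, the matrices $JA_{k,s}$ commute. Also $\|A_{k,s}\|_2\le\sqrt n$.

We show that the set (4) has $C_*=0$ in the satisfiable case and $C_*\ge n^{-16}$ otherwise. Dividing each $A_{k,s}$ by $n$ then proves the theorem, since $n^{-18}\ge N^{-\varepsilon}$.

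*Satisfiable case.* By Carathéodory's theorem, $F=\sum_{i=1}^hp_i^{\otimes4}$ with real vectors $p_i$, the nonzero ones occurring in pairs $\pm p$. Two factorizations $F=R^TR$ of the same size differ by an orthogonal matrix. After an orthogonal congruence fixing $J$, we may therefore assume that $R$ has rows $(p_i\otimes p_i)^T$.

Then $R_{k,s}=D_{k,s}P$. Here $P$ stacks $q$ copies of the rows $p_i^T$, and the diagonal matrix $D_{k,s}$ has entries $p_{ik}$ in copy $s$ and zeros elsewhere. The pairing gives $P^TD_{k,s}P=0$. For $G=[P/\eta\ \ I\ \ 0]$, we have

$$GJG^T=I,\qquad G^T(\eta D_{k,s})G\to A_{k,s}\quad(\eta\to0).$$

Extend the columns of $G^T$ to a real matrix $B$ such that $B^TJB=\Sigma$ is diagonal with entries $\pm1$. Then $J=B\Sigma B^T$, and hence $C_*=0$.

*Unsatisfiable case.* Suppose that a Hermitian fit has $C_{LS}\le\delta^2$, where $\delta=n^{-8}$. The matrix $\hat J=B\Lambda B^H$ fitted to $J$ is invertible and has exactly $n$ negative eigenvalues. Thus $B$ is invertible and $\Lambda$ has exactly $n$ negative entries.

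Since $q>n^2$, there is a real unit vector $u$ such that all $n$ matrices $\Lambda'_k=\sum_su_s\Lambda_{k,s}$ vanish at these positions. Each $B\Lambda'_kB^H$ is within $\delta$ of $\sum_su_sA_{k,s}$. Consequently, the leading $n\times n$ block of

$$(B\Lambda'_kB^H)\hat J^{-1}(B\Lambda'_lB^H)=B\Lambda'_k\Lambda^{-1}\Lambda'_lB^H$$

is within $O(n\delta)$ of $R_k^TR_l$. Only positive entries of $\Lambda$ contribute. Taking real parts, we obtain weights $\omega_i\ge0$ and real unit vectors $x_i,\beta_i$ such that

$$\sum_i\omega_i\,x_{ik}x_{il}\beta_{ia}\beta_{ib}=F_{kalb}+O(n\delta).\tag{5}$$

Let $\theta_i$ be the angle between $x_i$ and $\beta_i$. Contracting (5) and using Lemma 1(a) gives

$$\sum_i\omega_i=n^2+O(n^3\delta),\qquad\sum_i\omega_i\sin^2\theta_i=O(n^3\delta),$$

$$\sum_i\omega_i\sum_{g\in\mathcal G}g(x_i)g(\beta_i)=O(n^2\delta).$$

By (2), the inner sum is at least $c_0^2/n^2-O(n)\sin\theta_i$. The Cauchy–Schwarz inequality now gives $c_0^2=O(n^{7/2}\sqrt\delta)=O(n^{-1/2})$, which is false for large $n$. ∎

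## IV. Commuting Matrices

### A. Construction

Set

$$\gamma=n^{-16},\quad e=n^{\lceil36/\varepsilon\rceil},\quad j=\frac{n+e}\gamma,\quad d=\frac2\gamma,\quad t'=2njd,\quad t=2nj(d+1).$$

These parameters satisfy

$$(1+\gamma)(t'-nj)\ge t.\tag{6}$$

Let $\Phi=[\Phi_0\ \cdots\ \Phi_{n-1}]$ be a linear map from $\mathbb C^n\otimes\mathbb C^t$ to $\mathbb C^{t'}$, and put $\Phi(\xi)=\sum_b\xi_b\Phi_b$. Write an element of $V\otimes\mathbb C^t$ as a symmetric array of vectors $v_{ab}\in\mathbb C^t$. Define

$$V_\Phi=\Big\{v\in V\otimes\mathbb C^t:\ \sum_b\Phi_bv_{ab}=0\text{ for all }a\Big\}.\tag{7}$$

The next lemma is proved in Appendix A.

*Lemma 2:* Draw the entries of $\Phi$ independently and uniformly from $\{1,\dots,2^{5njt}\}$. With probability at least $1-2^{-njt}$, both of the following hold.

**(a)** Every subspace $Y\subseteq\mathbb C^t$ with $\dim Y\le j$ satisfies

$$\dim\big(\ker\Phi\cap(\mathbb C^n\otimes Y)\big)\le(1+\gamma)\dim Y.$$

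**(b)** If the formula is satisfiable, $V_\Phi$ is spanned by the tensors $\xi\xi^T\otimes y$ with $\xi\in\Xi$ and $y\in\ker\Phi(\xi)$.

The reduction is summarized below. It runs in polynomial time.

**Reduction (commuting version)**

*Input:* a formula.

1. Apply Lemma 1 and draw $\Phi$.
2. Compute a rational basis $v^{(1)},\dots,v^{(r)}$ of $V_\Phi$.
3. If $r<j$, declare the formula unsatisfiable. (A single $\xi\in\Xi$ would give $r\ge t-t'\ge j$.)
4. For each $k=(b,s)$ with $0\le b<n$ and $1\le s\le t$, form the $r\times n$ matrix $(Q_k)_{ia}=(v^{(i)}_{ab})_s$.
5. With $N=n+r$, output $I_N$ and the matrices

$$X_k=\begin{bmatrix}0&0\\Q_k&0\end{bmatrix}.\tag{8}$$

Clearly $X_kX_l=0$. Also $N=O(n^{35}e)$, so $e\ge N^{1-\varepsilon}$ for large $n$. From now on, assume that both conclusions of Lemma 2 hold.

### B. Satisfiable Case

By Lemma 2(b), $V_\Phi$ has a real basis $\xi_i\xi_i^T\otimes y_i$, $i=1,\dots,r$. Hence $Q_k=HD_kP$, where $H$ is real and invertible, $P$ has rows $\xi_i^T$, and $D_{(b,s)}=\operatorname{diag}_i(\xi_{ib}y_{is})$. With

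$$B_\eta=\begin{bmatrix}I&0\\-HP/\eta&H\end{bmatrix},$$

we get

$$B_\eta\begin{bmatrix}0&0\\0&\eta D_k\end{bmatrix}B_\eta^{-1}
=\begin{bmatrix}0&0\\Q_k&\eta HD_kH^{-1}\end{bmatrix}\to X_k\qquad(\eta\to0).$$

This is case 1 of Theorem 1.

### C. Unsatisfiable Case

We use the following inequality, proved in Section V.

*Lemma 3:* Suppose that (2) holds and that $n$ is sufficiently large. Let $W\ne0$, $U$ and $Y$ be finite-dimensional complex spaces. For $0\le a<n$, let $T_a:W\to U$ and $S_a:U\to Y$ be linear maps such that $\Gamma_{ab}=S_aT_b$ satisfies

$$\Gamma_{ab}=\Gamma_{ba},\qquad\sum_{a,b}g_{ab}\Gamma_{ab}=0\quad(g\in\mathcal G).\tag{9}$$

Write $Y(W')=\sum_{a,b}\Gamma_{ab}W'$, and assume that

$$\dim Y(W')\ge\dim W'\quad\text{for every subspace }W'\subseteq W.\tag{10}$$

Then $\dim U>(1+\gamma)\dim W$.

For $v\in V_\Phi$, let $T_av=(v_{ab})_b\in\mathbb C^n\otimes\mathbb C^t$. Let $S_b$ extract the $b$th component of such a vector. These maps satisfy (9), by (3). For $W\subseteq V_\Phi$, put $U(W)=\sum_aT_aW$. By (7),

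$$U(W)\subseteq\ker\Phi\cap(\mathbb C^n\otimes Y(W)).\tag{11}$$

Suppose that the border rank is at most $N+e$. Then the $Q_k$ are limits of matrices

$$Q_k^{(\nu)}=\sum_{i=1}^{N+e}\lambda_{ik}^{(\nu)}b_i^{(\nu)}\big(c_i^{(\nu)}\big)^T.$$

Choose a $j\times r$ matrix $L_\nu$ with orthonormal rows that annihilates the first $r-j$ vectors $b_i^{(\nu)}$. As $k$ varies, the matrices $L_\nu Q_k^{(\nu)}$ span a space of dimension at most

$$N+e-(r-j)=(1+\gamma)j.$$

Along a subsequence, $L_\nu\to L$, and the same bound holds for the matrices $LQ_k$.

In the basis $v^{(i)}$, the rows of $L$ define a $j$-dimensional subspace $W_1\subseteq V_\Phi$. The matrix with columns $\operatorname{vec}(LQ_k)$ has row space $U(W_1)$. Therefore $\dim U(W_1)\le(1+\gamma)\dim W_1$.

Choose a nonzero $W\subseteq W_1$ of least dimension such that

$$\dim U(W)\le(1+\gamma)\dim W.\tag{12}$$

We claim that $W$ satisfies (10). Otherwise, some $W'\subseteq W$ has $\dim Y(W')\le\dim W'-1$. A nonzero array has a nonzero entry, so $\dim W'\ge2$. By (11) and Lemma 2(a),

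$$\dim U(W')\le(1+\gamma)(\dim W'-1).$$

Any hyperplane of $W'$ then satisfies (12), contrary to minimality.

Lemma 3 thus applies to $W$, $U(W)$ and $Y(W)$, and it contradicts (12). The border rank therefore exceeds $N+e$, which proves Theorem 1. ∎

## V. The Dimension Inequality

We prove Lemma 3. Assume, to the contrary, that $\dim U\le(1+\gamma)\dim W$. We shall construct an approximate common zero of $\mathcal G$.

### A. Choosing Inner Products

First replace $Y$ by $Y(W)$. Call $W'$ *tight* if equality holds in (10). The function $\dim Y(W')-\dim W'$ is submodular and nonnegative, so a sum of tight subspaces is tight. Let $W_{\max}$ be the largest tight subspace.

If $\dim Y>\dim W$, take the quotient of $Y$ by a line outside $Y(W_{\max})$. Images of tight subspaces keep their dimension, and all other images lose at most one. Thus (9) and (10) persist. Repeating this step, we may assume $\dim Y=\dim W$.

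The data form a representation of a three-vertex quiver. Define $\theta(W',U',Y')=\dim Y'-\dim W'$. A representation with $\theta=0$ is *semistable* if every subrepresentation has $\theta\ge0$. It is *stable* if every proper nonzero subrepresentation has $\theta>0$. Ours is semistable, by (10).

We use two facts from King [18, Sec. 3 and Prop. 6.5]. A semistable representation has a finite filtration with stable quotients. A stable representation admits Hermitian inner products for which

$$\sum_aT_a^HT_a=I_W,\qquad\sum_aS_aS_a^H=I_Y,\qquad\sum_aT_aT_a^H=\sum_aS_a^HS_a.\tag{13}$$

The quotients inherit (9), and dimensions add along the filtration. Hence some quotient has $W\ne0$ and $\dim U\le(1+\gamma)\dim W$. We pass to it and assume (13). Put $w=\dim W=\dim Y$.

### B. Near Equality Forces Near Commutation

Let $\Omega=\sum_aT_aT_a^H$, which has trace $w$. Define operators on $U$ by

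$$E_{ab}=S_a^HS_b-T_bT_a^H.$$

By (13), $\sum\|S_a^HS_b\|_F^2=\sum\|T_bT_a^H\|_F^2=w$. By the symmetry in (9), the cross term is

$$\sum_{a,b}\operatorname{tr}(S_b^HS_aT_bT_a^H)=\sum_{a,b}\operatorname{tr}(S_b^HS_bT_aT_a^H)=\operatorname{tr}\Omega^2\ge\frac{w^2}{\dim U}.$$

It follows that

$$\sum_{a,b}\|E_{ab}\|_F^2\le2w\Big(1-\frac w{\dim U}\Big)\le2\gamma w.\tag{14}$$

For operators on $W$, write $\|\cdot\|=\|\cdot\|_F/\sqrt w$. Put $\delta=\sqrt{2\gamma}$ and $Z_{ab}=T_a^HT_b$. The $T_a$ and $Z_{ab}$ are contractions, and

$$Z_{ab}Z_{cd}=\Gamma_{ac}^H\Gamma_{bd}-T_a^HE_{cb}T_d.$$

By (14), the last term has norm at most $\delta$. Therefore (9) gives

$$\|[Z_{ab},Z_{cd}]\|\le2\delta,\qquad\Big\|\sum_{b,d}g_{bd}Z_{ab}Z_{ad}\Big\|\le C_0\delta.\tag{15}$$

Since $Z_{ab}^H=Z_{ba}$, the first bound also covers adjoints.

### C. Extracting a Solution

The next lemma is proved in Appendix B.

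*Lemma 4:* Let $Z_0,\dots,Z_{n-1}$ be contractions on $W$. Suppose that all commutators among them and their adjoints have norm at most $2\delta$, where $0<n\delta\le1$. Put $\tau=16\sqrt{n\delta}$. Then there is a random $z\in\mathbb C^n$ such that, for every $b$ and every quadratic form $g$,

$$(\mathbb E|z_b|^2)^{1/2}\ge\|Z_b\|-\tau,\qquad
\mathbb E|g(z)|\le\Big\|\sum g_{bd}Z_bZ_d\Big\|+4\tau\sum|g_{bd}|.$$

By (13), some $a$ has $\operatorname{tr}Z_{aa}\ge w/n$, and hence $\|Z_{aa}\|\ge1/n$. Apply Lemma 4 to $Z_b=Z_{ab}$. Here $\delta\le\tau=O(n^{-7/2})$. By (2) and (15),

$$c_0\Big(\frac1n-\tau\Big)^2\le c_0\,\mathbb E|z_a|^2\le\sum_{g\in\mathcal G}\mathbb E|g(z)|\le10nC_0\tau=O(n^{-5/2}).$$

This is impossible for large $n$. ∎

## VI. Conclusion

Theorem 2 limits every method for minimizing the Hermitian criterion, including AC–DC [1] with any efficient initialization. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time method always returns a fit with $C_{LS}<C_*+N^{-\varepsilon}$. Nor can one estimate $C_*$ within any multiplicative factor.

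Theorem 1 limits the search for equations beyond commutation.

*Corollary:* Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, the limits of simultaneously diagonalizable $K$-tuples of complex $N\times N$ matrices cannot, for all $N$ and $K$, be defined by polynomials with constant-free arithmetic circuits of size polynomial in $N+K$. No restriction is placed on the number of equations.

*Proof:* We follow the argument of [13]. At most $2^{O(n\log n)}$ formulas yield a given $n$. By Lemma 2, one $\Phi$ works for all of them, and it can be supplied as advice.

If such equations existed, unsatisfiability would have a short certificate: a circuit that vanishes identically on the tuples $(B\Lambda_k\operatorname{adj}B)_k$ but not at the output of the reduction. Both conditions are checked by identity tests for circuits. These lie in coRP [19], and hence in P/poly. ∎

These are worst-case results, and the reductions have large polynomial overhead. They leave open the case of fixed $K$, the symmetrical problem with an invertible target, and a deterministic reduction for Theorem 1.

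## Appendix A: Properties of the Random Restriction

For each part of Lemma 2, we find a nonzero polynomial in $\Phi$ that vanishes whenever that part fails. The product of the two polynomials has degree at most $2^{4njt}$. The Schwartz–Zippel bound [20] then gives the stated probability.

### A. Proof of Lemma 2(a)

Fix integers $1\le y\le j$ and $(1+\gamma)y<u\le ny$. Consider the triples $(Y,U,\Phi)$ with

$$\dim Y=y,\qquad\dim U=u,\qquad U\subseteq\mathbb C^n\otimes Y,\qquad\Phi U=0.$$

They form a vector bundle over an irreducible variety of dimension at most $yt+uny$. Each fiber has codimension $ut'$ in the space of all $\Phi$. By (6), $ut'>yt+uny$. The maps $\Phi$ that occur therefore lie in a proper subvariety.

In a dense affine chart given by basis matrices for $Y$ and $U$, the bundle is defined by $ut'$ equations of degree at most three. By Bézout's inequality, and because linear projection does not increase degree [21], that subvariety has degree at most $3^{ut'}$. It lies in a hypersurface of no larger degree. Multiplying over $(y,u)$ gives a polynomial of degree at most $nj^2\,3^{njt}$.

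### B. Level Sets of a Linear Form

Assume that the formula is satisfiable. Let $\mathcal F_i$ be the space of functions on $\Xi$ of degree at most $i$ in the bits. Divide the free bits into $m$ blocks of eleven, with sums $k_1,\dots,k_m$, and put $\sigma=\sum_p2^pk_p$.

*Claim:* Let $\kappa=\sum_p2^pk_p^0$ with $k^0\in\{4,5\}^m$. If $f\in\mathcal F_2$ vanishes wherever $\sigma=\kappa$, then $f\in(\kappa-\sigma)\mathcal F_1$.

*Proof:* Consider one block, with bits $w_i$ and sum $k$. The quadratic parts of the eleven multilinearized products $kw_i$ are independent. Choose 44 quadratic monomials completing them to a basis of the multilinear quadratic forms. Together with $1$ and ten of the bits, they form a list of 55 monomials $h$.

Every function of degree $i\le2$ on the block can be written as $\sum_hh\,p_h(k)$ with $\deg p_h\le i-\deg h$. On each slice $k=2,\dots,9$, the 55 products of two distinct bits are independent, by the full rank of inclusion matrices [22]. On that slice the 55 functions $h$ span these products, so they too are independent.

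Taking products over blocks, a function of degree $i\le2$ in all the free bits has the form $\sum_hh\,p_h(k_1,\dots,k_m)$, with the same degree bound. If it vanishes where $\sigma=\kappa$, each $p_h$ vanishes at all points of $\{2,\dots,9\}^m$ on that hyperplane. These include the grid

$$k^0+\sum_{p<m}a_p(2e_p-e_{p+1}),\qquad a_p\in\{0,1,2\}.$$

Thus $p_h$ vanishes on the whole hyperplane and is divisible by $\kappa-\sigma$. The function is therefore $\kappa-\sigma$ times a function of degree at most $i-1$.

Finally, expand $f$ in a basis of the functions of degree at most two on $\Xi_0$, chosen compatibly with degree. Applying the preceding argument to each coefficient proves the claim. ∎

### C. Proof of Lemma 2(b)

We first treat a special map $\Phi^0$. Let $\Phi^0(\xi)y=0$ consist of $2nj$ independent copies of the system

$$\xi_0y_{s+1}-\sigma(\xi)y_s=0,\qquad s=0,\dots,d-1,\tag{16}$$

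where $\sigma$ is written as a linear form in $\xi$. It suffices to consider one copy. For $\xi\in\Xi$, its kernel is spanned by $(1,\sigma,\dots,\sigma^d)$.

The dual of $V$ is $\mathcal F_2$. A functional annihilating all the proposed spanning tensors is thus a polynomial $f(x)=\sum_{s\le d}f_sx^s$, with $f_s\in\mathcal F_2$, such that $f(\sigma)=0$ on $\Xi$. To show that it annihilates $V_{\Phi^0}$, it suffices to prove

$$f(x)=(x-\sigma)\ell(x),\qquad\ell(x)=\sum_{s<d}\ell_sx^s,\quad\ell_s\in\mathcal F_1.\tag{17}$$

Indeed, (17) expresses the functional as a combination of the equations defining $V_{\Phi^0}$.

For every $x\in\mathbb C$, multiplication by $x-\sigma$ is injective from $\mathcal F_1$ to $\mathcal F_2$. To see this, suppose $(x-\sigma)\ell=0$, and take a point with $\sigma=x$. Flipping a bit in the first free block, a bit in the second, or both changes $\sigma$. So $\ell$ vanishes at these three points and, being affine, at the original point too. The maximal minors of the pencil $x-\sigma$ thus have no common root, and the pencil has a polynomial left inverse.

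By the claim, $f(x)$ lies in the range of the pencil for $2^m$ values of $x$. The minors expressing this condition have degree at most $n+d$, which is less than $2^m$ for large $n$. They therefore vanish identically. Applying the left inverse gives a polynomial $\ell$ with $f=(x-\sigma)\ell$. Comparing leading coefficients gives $\deg\ell<d$. This proves (17), and hence the spanning property at $\Phi^0$.

We now pass to general $\Phi$. Put $r_0=\dim V_{\Phi^0}$. Let $\Delta_1(\Phi)$ be a minor of the system (7) that is nonzero at $\Phi^0$ and has the largest possible size. If $\Delta_1(\Phi)\ne0$, then $\dim V_\Phi\le r_0$.

Cramer's rule, with pivot columns $y_1,\dots,y_d$ in each copy, gives vectors in $\ker\Phi(\xi)$ that are polynomial of degree $t'$ in $\Phi$. At $\Phi^0$ they form a basis of the kernel. Choose $r_0$ of the resulting tensors $\xi\xi^T\otimes y$ that are independent at $\Phi^0$, and let $\Delta_2(\Phi)$ be a minor certifying their independence.

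Whenever $\Delta_1\Delta_2\ne0$, these tensors span $V_\Phi$. The degree of $\Delta_1\Delta_2$ is at most $nt+n^2t^2$. ∎

## Appendix B: Approximate Joint Eigenvalues

We prove Lemma 4 by successive measurements, a standard device for almost commuting observables (compare [23]).

Let $H_1,\dots,H_{2n}$ be the Hermitian real and imaginary parts of the $Z_b$. They are contractions, and their commutators have norm at most $2\delta$. Put $s=\sqrt{n\delta}$. Let $\varphi$ be the tent function supported on $[-s,s]$ with $\int\varphi^2=1$, so that $\int(\varphi')^2=3/s^2$.

For Hermitian $H$ and any $M$, computation in an eigenbasis of $H$ gives

$$\int\|\varphi(H-x)M\|^2dx=\int\|M\varphi(H-x)\|^2dx=\|M\|^2,\tag{18}$$

$$\int\|[M,\varphi(H-x)]\|^2dx\le\frac3{s^2}\|[M,H]\|^2,\qquad
\int\|(H-x)\varphi(H-x)\|^2dx\le s^2.\tag{19}$$

Define $\Pi(x)=\varphi(H_1-x_1)\cdots\varphi(H_{2n}-x_{2n})$, and write $\|M\|_{L^2}^2=\int\|M(x)\|^2dx$. By (18), $\|M\Pi\|_{L^2}=\|M\|$ for constant $M$. In particular, $\|\Pi(x)\|^2$ is a probability density. Draw $x$ from it, and combine its coordinates into complex numbers $z_b$ in the same way that the $H_k$ combine into the $Z_b$. On the support, $|z_b|\le3$.

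In $(H_k-x_k)\Pi$, commute $H_k$ past the first $k-1$ factors. In each resulting term, integrate out the outer factors by (18) and apply (19). This gives

$$\|(H_k-x_k)\Pi\|_{L^2}\le s+\frac{4\sqrt3\,n\delta}s\le8s.$$

Hence $\|(Z_b-z_b)\Pi\|_{L^2}\le\tau$, which proves the first assertion. Moreover,

$$(Z_bZ_d-z_bz_d)\Pi=Z_b(Z_d-z_d)\Pi+z_d(Z_b-z_b)\Pi$$

has $L^2$ norm at most $4\tau$. Summing with coefficients $g_{bd}$ and using $\mathbb E|g(z)|\le\|g(z)\Pi\|_{L^2}$ proves the second assertion. ∎

## References

[1] A. Yeredor, "Non-orthogonal joint diagonalization in the least-squares sense with application in blind source separation," *IEEE Trans. Signal Processing*, vol. 50, pp. 1545–1553, 2002.

[2] H. He and D. Kressner, "A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence," arXiv:2402.16557, 2024.

[3] K. C. O'Meara and C. Vinsonhaler, "On approximately simultaneously diagonalizable matrices," *Linear Algebra Appl.*, vol. 412, 2006.

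[4] T. S. Motzkin and O. Taussky, "Pairs of matrices with property L. II," *Trans. Amer. Math. Soc.*, vol. 80, 1955.

[5] R. M. Guralnick, "A note on commuting pairs of matrices," *Linear Multilinear Algebra*, vol. 31, 1992.

[6] J. Jelisiejew and K. Šivic, "Components and singularities of Quot schemes and varieties of commuting matrices," *J. Reine Angew. Math.*, vol. 788, 2022.

[7] A. L. Wang and R. Jiang, "New notions of simultaneous diagonalizability of quadratic forms with applications to QCQPs," arXiv:2101.12141, 2021.

[8] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Berlin: Springer, 1997.

[9] J. M. Landsberg and M. Michałek, "Abelian tensors," *J. Math. Pures Appl.*, vol. 108, 2017.

[10] J. Jelisiejew, J. M. Landsberg, and A. Pal, "Concise tensors of minimal border rank," *Math. Ann.*, vol. 388, 2024.

[11] J. Håstad, "Tensor rank is NP-complete," *J. Algorithms*, vol. 11, 1990.

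[12] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, 2013.

[13] M. Bläser, C. Ikenmeyer, G. Jindal, and V. Lysikov, "Generalized matrix completion and algebraic natural proofs," in *Proc. STOC*, 2018.

[14] M. Bläser, C. Ikenmeyer, V. Lysikov, A. Pandey, and F.-O. Schreyer, "On the orbit closure containment problem and slice rank of tensors," in *Proc. SODA*, 2021.

[15] C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra, "Low communication 2-prover zero-knowledge proofs for NP," in *Proc. CRYPTO*, 1992.

[16] L. Gurvits, "Classical deterministic complexity of Edmonds' problem and quantum entanglement," in *Proc. STOC*, 2003.

[17] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. STOC*, 1978.

[18] A. D. King, "Moduli of representations of finite dimensional algebras," *Quart. J. Math.*, vol. 45, pp. 515–530, 1994.

[19] O. H. Ibarra and S. Moran, "Probabilistic algorithms for deciding equivalence of straight-line programs," *J. ACM*, vol. 30, 1983.

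[20] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

[21] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, 1983.

[22] D. H. Gottlieb, "A certain class of incidence matrices," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[23] R. Chao, B. W. Reichardt, C. Sutherland, and T. Vidick, "Overlapping qubits," in *Proc. ITCS*, 2017.
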